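# The Cost of Primal and Dual ε-Solutions for Convex Vector Optimization Problems with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex vector optimization problems with $q$ objectives that take values in $[0,1]$ and are ordered componentwise. Suppose that a $\delta$-solution with $N$ elements exists, let $\epsilon>\delta$, and set $E=\ln N/(2(\epsilon-\delta)^2)$. Examples are constructed in which every $\epsilon$-solution of the geometric dual problem has at least $q^{(1-\gamma)E}$ elements. Every objective space algorithm based on convex scalarizations needs as many scalar problems, even to solve the primal problem alone. A new algorithm solves both problems with at most $q^{(1+\gamma)E}$ scalar problems and no vertex enumeration. Both bounds hold for each fixed $\gamma\in(0,1)$ if $\epsilon$ is small, $N$ exceeds a fixed power of $1/(\epsilon-\delta)$, and $q$ exceeds a fixed power of $\ln N/(\epsilon-\delta)$. Under the exponential time hypothesis, quasi-polynomial time is also necessary for explicitly given linear problems, at one fixed accuracy. The primal and dual algorithms of Löhne, Rudloff and Ulus can need exponentially many scalar problems in $q$, for $N=2$ and $N=q/2$ respectively.

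**Keywords:** Vector optimization, multiple objective optimization, geometric duality, lower bounds, output-sensitive algorithms.

**MSC 2020 Classification:** 90C29, 90C25, 90C60, 68Q17

## 1 Introduction

Objective space methods for vector optimization, such as Benson's algorithm [6], were designed for problems with few objectives. Löhne, Rudloff and Ulus [18] gave a primal and a dual method of this type for convex vector optimization problems (CVOPs). Upon termination, each returns a finite weak $\epsilon$-solution of the CVOP and a finite $\epsilon$-solution of its geometric dual. The first describes an inner approximation of the upper image by points, and the second an outer approximation by halfspaces.

The known bounds for such methods deteriorate exponentially with the number $q$ of objectives. Ararat, Ulus and Umer [4] proved that a norm minimizing variant has error $O(k^{2/(1-q)})$ after $k$ cuts, and Alshahrani [2] extended this to $\ell_p$ norms. The general approximation schemes of Papadimitriou and Yannakakis [21] and of Diakonikolas and Yannakakis [10] are polynomial for fixed $q$. So are the output-sensitive bounds of Bökler and Mutzel [7]. Exponential growth is unavoidable if all $\epsilon$-solutions are large. It is therefore natural to ask what a problem with many objectives costs if it has a *small* approximate solution, and whether its dual must then have a small one too.

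In this paper we answer both questions for componentwise ordered objectives with values in $[0,1]$. Suppose that a $\delta$-solution with $N$ elements exists, and write

$$\rho:=\epsilon-\delta>0,\qquad E:=\frac{\ln N}{2\rho^2}.$$

For each $\gamma\in(0,1)$, statements (i)–(iii) hold in the range

$$\epsilon\le 1/A,\qquad N\ge\rho^{-A},\qquad q\ge(\rho^{-1}\ln N)^A, \tag{1}$$

where the constant $A$ depends only on $\gamma$. We show that

1. **(i)** the smallest dual $\epsilon$-solution can have $q^{(1-\gamma)E}$ or more elements (Theorem 4.3);
2. **(ii)** every objective space algorithm based on convex scalarizations can need $q^{(1-\gamma)E}$ scalar problems, even if it is randomized and solves only the primal problem (Theorem 4.3);
3. **(iii)** $q^{(1+\gamma)E}$ scalar problems of the kind used in [18] suffice to solve both problems, without knowledge of $N$ or $\delta$ (Corollary 5.3; Theorem 5.2 gives a bound that does not need (1));
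4. **(iv)** for linear problems and fixed $\epsilon$, the resulting running time is quasi-polynomial in the input length and the number of vertices of the upper image, and for some fixed $\epsilon$ this is necessary under the exponential time hypothesis (Theorem 4.5 and Section 5.2);
5. **(v)** the two algorithms of [18] can need $2^{\Omega(q)}$ scalar problems for $N=2$ and $N=q/2$ respectively, with or without their optional break (Section 6).

Thus the exponential dependence on $q$ can be lowered to a polynomial one for fixed $N$ and $\rho$, and to a quasi-polynomial one if $N$ is polynomial in $q$. In the range (1) the exponent cannot be lowered further, including its leading constant $1/2$.

Several ideas come from other areas. Althöfer [3] and Lipton and Young [16] showed by sampling that matrix games have near-optimal strategies with logarithmic support. Their argument readily gives the *existence* of a dual solution with about $q^E$ elements, but it does not find a primal solution. Lemma 4.1 is a version, with sharp constant, of the random matrix bounds on support size used by Klein and Young [15]. The recursion in Section 5 is modeled on Littlestone's optimal mistake-bound algorithm [17], and its analysis uses the standard exponential weights estimate [9]. The algorithm of Fredman and Khachiyan [12] for monotone Boolean dualization is an exact, discrete counterpart of (iii). The grouping of variables in Theorem 4.5 is in the spirit of Aaronson, Impagliazzo and Moshkovitz [1]. For exact computation, Bremner [8] showed that incremental convex hull algorithms are not output sensitive.

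Section 2 collects notation and standard estimates. Section 3 introduces the problem, the solution concepts and the class of algorithms considered. The lower bounds are proved in Section 4, and the algorithm is given in Section 5. Section 6 contains examples.

## 2 Preliminaries

Throughout, $q\ge2$, $C:=\mathbb R^q_+$ and $c:=(1,\dots,1)^T$. Inequalities between vectors are componentwise, and $y\wedge y'$ is the componentwise minimum. The unit vectors are $e^1,e^2,\dots$, and $\Delta:=\{w\in C: c^Tw=1\}$. For $w\in\Delta$ and an index set $S$, we write $w(S):=\sum_{i\in S}w_i$. The vector obtained from $u$ by replacing $u_i$ with $t$ is denoted by $u[i\to t]$.

We use Hoeffding's lemma and inequality [13]. If $Y$ is a random variable with values in $[0,1]$, and $\bar Y$ is the average of $n$ independent such variables, then for $a\in\mathbb R$ and $t\ge0$,

$$\mathbb E\,e^{aY}\le e^{a\mathbb EY+a^2/8},\qquad \mathbb P(\bar Y\le\mathbb E\bar Y-t)\le e^{-2nt^2}. \tag{2}$$

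For integers $0<m\le k/2$ and $\alpha:=1/2-m/k$, we have

$$2^{-k}\binom km\ge\frac1{k+1}\exp\Big(-\frac{2\alpha^2k}{1-4\alpha^2}\Big). \tag{3}$$

This follows from the usual bound $\binom km\ge e^{kH(m/k)}/(k+1)$, where $H$ is the binary entropy in natural units, and from the expansion $\ln2-H(1/2-\alpha)=\sum_{n\ge1}(2\alpha)^{2n}/(2n(2n-1))$.

Finally, for $k\ge2$, at most $2^{k^2}$ subsets of $\{0,1\}^k$ can be defined by a linear inequality, see [19].

## 3 Convex Vector Optimization

### 3.1 Problem Setting and Solution Concepts

We consider the problem

$$\text{minimize }\Gamma(x)\text{ with respect to }\le\text{ subject to }x\in\mathcal X. \tag{P}$$

The following is assumed unless stated otherwise. Other ordering cones and ranges are treated in Section 5.2.

**Assumption 3.1.** The set $\mathcal X$ is convex and compact with nonempty interior. The components of $\Gamma:\mathcal X\to\mathbb R^q$ are convex and continuous, and $\Gamma(\mathcal X)\subseteq[0,1]^q$.

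The problem is called *linear* if $\mathcal X$ is a polytope and $\Gamma$ is affine. Equality constraints in linear problems are understood to be eliminated. Let $h(w)$ be the optimal value of the weighted sum problem

$$\min\{w^T\Gamma(x):x\in\mathcal X\}. \tag{P$_1(w)$}$$

The *upper image* is the closed convex set

$$\mathcal P:=\Gamma(\mathcal X)+C=\{y\in\mathbb R^q: w^Ty\ge h(w)\text{ for all }w\in\Delta\}.$$

The geometric dual problem (D) of [18] uses affine coordinates on $\Delta$. We identify its feasible points with the corresponding weights. The *lower image* of (D) is then $\mathcal D=\{(w,t)\in\Delta\times\mathbb R: t\le h(w)\}$, and every $w\in\Delta$ is a maximizer [18, Proposition 3.5].

**Definition 3.2** ([18, Definitions 3.3 and 3.9]). Let $\epsilon\ge0$. A nonempty finite set $\bar{\mathcal X}\subseteq\mathcal X$ is a *finite $\epsilon$-infimizer* of (P) if

$$\mathcal P+\epsilon c\subseteq\operatorname{conv}\Gamma(\bar{\mathcal X})+C.$$

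It is a *finite (weak) $\epsilon$-solution* if, in addition, the points of $\Gamma(\bar{\mathcal X})$ are (weakly) minimal in $\Gamma(\mathcal X)$. A finite set $\bar{\mathcal W}\subseteq\Delta$ is a *finite $\epsilon$-solution* of (D) if every $w\in\Delta$ is a convex combination $\sum_j\lambda_jw^j$ of elements of $\bar{\mathcal W}$ with $\sum_j\lambda_jh(w^j)\ge h(w)-\epsilon$.

Let $n_P(\epsilon)$ and $n_D(\epsilon)$ be the least cardinalities of finite $\epsilon$-solutions of (P) and (D). By compactness, every point of $\Gamma(\mathcal X)$ lies above a minimal one. Hence $n_P(\epsilon)$ is also the least cardinality of a finite $\epsilon$-infimizer. For $\bar{\mathcal W}\subseteq\Delta$, we define the outer approximation

$$\mathcal O(\bar{\mathcal W}):=\{y\in\mathbb R^q:w^Ty\ge h(w)\text{ for all }w\in\bar{\mathcal W}\}.$$

**Proposition 3.3.** *Let $\bar{\mathcal X}\subseteq\mathcal X$ and $\bar{\mathcal W}\subseteq\Delta$ be finite and nonempty.*

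*(a) $\bar{\mathcal X}$ is an $\epsilon$-infimizer if and only if $\min_{x\in\bar{\mathcal X}}w^T\Gamma(x)\le h(w)+\epsilon$ for all $w\in\Delta$.*

*(b) $\bar{\mathcal W}$ is an $\epsilon$-solution of (D) if and only if $\mathcal O(\bar{\mathcal W})+\epsilon c\subseteq\mathcal P$.*

*Proof.* Statement (a) follows by separation. The inclusion in (b) says that $\inf\{w^Ty:y\in\mathcal O(\bar{\mathcal W})\}\ge h(w)-\epsilon$ for all $w\in\Delta$. By linear programming duality, this infimum equals

$$\max\Big\{\sum_j\lambda_jh(w^j):\lambda\ge0,\ \sum_j\lambda_jw^j=w\Big\},$$

where $w^j$ ranges over $\bar{\mathcal W}$ and $\max\emptyset=-\infty$. Multiplying the constraint by $c$ gives $\sum_j\lambda_j=1$. ∎

### 3.2 Scalarization Algorithms

The second scalar problem of [18] depends on a point $v\in\mathbb R^q$:

$$\min\{z\in\mathbb R: x\in\mathcal X,\ \Gamma(x)\le v+zc\}. \tag{P$_2(v)$}$$

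Let $(x^v,z^v)$ be an optimal solution. Then $x^v$ is a weak minimizer, and $v+zc\in\mathcal P$ if and only if $z\ge z^v$. Thus $z^v=\max_{w\in\Delta}(h(w)-w^Tv)$. As in [18], solving (P$_2(v)$) includes finding a dual solution, that is, a weight $w^v\in\Delta$ with

$$h(w^v)=(w^v)^Tv+z^v. \tag{4}$$

The chain $h(w^v)\le(w^v)^T\Gamma(x^v)\le(w^v)^T(v+z^vc)=h(w^v)$ shows that

$$w^v_i>0\ \Longrightarrow\ \Gamma_i(x^v)=v_i+z^v. \tag{5}$$

The lower bounds allow more general scalar problems.

**Definition 3.4.** A *query* is a convex function $\psi:\mathbb R^q\to\mathbb R$ that attains its minimum on every upper image. An *answer* consists of a point $\hat y\in\Gamma(\mathcal X)$, a point $y\ge\hat y$, a weight $w\in\Delta$ and the value $h(w)$, such that $y$ minimizes $\psi$ over the halfspace $\{y':w^Ty'\ge h(w)\}$.

A *scalarization algorithm* is a possibly randomized algorithm that learns about the problem only through answers to adaptively chosen queries. It is *correct for accuracy $\epsilon$* if, for every problem and every rule for selecting answers, it returns the image $\Gamma(\bar{\mathcal X})$ of a finite $\epsilon$-infimizer with probability at least $2/3$.

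An answer is thus a minimizer of $\psi$ over $\mathcal P$, together with a halfspace that proves optimality. The choices $\psi(y)=w^Ty$, $\psi(y)=\max_i(y_i-v_i)$ and $\psi(y)=\|y-v\|$ give (P$_1(w)$), (P$_2(v)$) and norm minimization. Computation between queries is not restricted.

## 4 Lower Bounds

### 4.1 Dual Solutions and Scalar Problems

We first construct $N$ binary vectors on which the uniform weight is always large, while every sparse weight is small on at least one of them.

**Lemma 4.1.** *Let $0<\tau<1$, and let $N,k,m,s$ be integers with $2\le k\le\tau s$, $0\le m\le k/2$ and*

$$2\tau^2s\ge\ln(2N),\qquad \frac N{k2^k}\binom km\ge k^2+k\ln s+1. \tag{6}$$

*Then there exist $a^1,\dots,a^N\in\{0,1\}^s$ with the following properties.*

*(a) The average of the entries of each $a^j$ is at least $1/2-\tau$.*

*(b) For every $w\in\mathbb R^s_+$ with at most $k$ nonzero entries, there is a $j$ with $w^Ta^j\le\frac mk\sum_iw_i$.*

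*Proof.* Choose the vectors independently and uniformly. By (2), statement (a) fails with probability at most $Ne^{-2\tau^2s}\le1/2$.

Let $w\ge0$ be supported in a set $K$ with $|K|=k$, and put

$$B_w:=\Big\{a\in\{0,1\}^s:w^Ta\le\frac mk\sum_iw_i\Big\}.$$

Cyclic shifts of $K$ divide the vectors in $\{0,1\}^K$ with exactly $m$ ones into orbits of size at most $k$. The average of each orbit is the constant vector with entries $m/k$. So each orbit contains a vector that satisfies the inequality defining $B_w$. Hence $B_w$ has probability at least $p:=\binom km/(k2^k)$.

There are at most $s^k2^{k^2}$ distinct sets $B_w$. Therefore (b) fails with probability at most $s^k2^{k^2}e^{-pN}\le1/e$. Since $1/2+1/e<1$, the required vectors exist. ∎

Next, each of the $s$ coordinates is repeated many times. This turns the bound on the support of a single weight into a bound on the number of weights.

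**Proposition 4.2.** *Under the hypotheses of Lemma 4.1, let $\delta\ge0$, $\beta:=1-\delta-\tau>0$ and*

$$0\le\epsilon<\delta+\beta\Big(\frac12-\frac mk\Big)-3\tau. \tag{7}$$

*For every $q\ge s$ there is a linear problem with $q$ objectives such that*

$$n_P(\delta)\le N,\qquad n_D(\epsilon)\ge M:=\Big(\frac{\tau q}{2s^2}\Big)^{k+1}.$$

*On this problem, every scalarization algorithm that is correct for accuracy $\epsilon$ has a run with at least $M/3$ queries.*

*Proof.* Put $\theta:=m/k$. Divide $\{1,\dots,q\}$ into $s$ classes, each of size at least $\lfloor q/s\rfloor\ge q/(2s)$. Let $\tilde a^j\in\{0,1\}^q$ be equal to $a^j_l$ on the $l$th class. Define

$$\Gamma(\lambda,b):=\delta c+\beta\sum_{j=1}^N\lambda_j\tilde a^j-\delta b$$

on the set given by $\lambda\ge0$, $\sum_j\lambda_j=1$, $b\in[0,1]^q$ and $c^Tb\le k$. All objective values lie in $[0,1-\tau]$. Since $\Gamma(\lambda,b)+\delta c\ge\Gamma(\lambda,0)$, the $N$ points $(e^j,0)$ form a $\delta$-infimizer.

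A *transversal* is a set $S$ that contains exactly one index from each class. Define $v^S\in[0,1]^q$ by

$$v^S_i:=\beta\theta+\tau\quad(i\in S),\qquad v^S_i:=1\quad(i\notin S).$$

For the uniform weight $w$ on $S$, Lemma 4.1 (a) gives

$$h(w)\ge\delta+\beta(1/2-\tau)-\delta k/s\ge\delta+\beta/2-2\tau.$$

By (7), this exceeds $w^Tv^S+\epsilon$. Hence

$$v^S+\epsilon c\notin\mathcal P\quad\text{for every transversal }S. \tag{8}$$

We say that $w\in\Delta$ *cuts off* $v^S$ if $w^Tv^S<h(w)$. We claim that a fixed $w$ cuts off at most a fraction $1/M$ of the points $v^S$.

Let $I:=\{i:w_i>\tau/s\}$, so that $|I|\le s/\tau$. Suppose that $K:=S\cap I$ has at most $k$ elements. They lie in distinct classes, so Lemma 4.1 (b) gives a $j$ with $\sum_{i\in K}w_i\tilde a^j_i\le\theta w(K)$. Take $\lambda=e^j$, and let $b$ be the indicator vector of $K$. Then

$$
\begin{aligned}
h(w)&\le\beta\theta\,w(K)+(1-\tau)(1-w(K))\\
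&\le\beta\theta\,w(S)+(1-\tau)(1-w(S))+w(S\setminus K)\\
&=w^Tv^S-\tau+w(S\setminus K)\ \le\ w^Tv^S.
\end{aligned}
$$

The last step holds because $S\setminus K$ has at most $s$ elements, each of weight at most $\tau/s$. Thus $w$ can cut off $v^S$ only if $|S\cap I|\ge k+1$.

A uniformly random transversal contains a given set of $k+1$ indices with probability at most $(2s/q)^{k+1}$. There are at most $(s/\tau)^{k+1}$ such subsets of $I$. This proves the claim.

By (8) and Proposition 3.3 (b), an $\epsilon$-solution of (D) cuts off every $v^S$. It therefore has at least $M$ elements.

Finally, fix a rule for selecting answers, and suppose that a correct algorithm makes at most $n$ queries in every run. By the claim and averaging, there is an $S$ such that some answer cuts off $v^S$ with probability at most $n/M$. Let

$$\mathcal P':=\operatorname{conv}(\Gamma(\mathcal X)\cup\{v^S\})+C.$$

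Minimizing the identity over $\mathcal P'\cap[0,1]^q$ is a problem that satisfies Assumption 3.1 and has upper image $\mathcal P'$. An answer for the first problem that does not cut off $v^S$ is also an answer for the second, since its halfspace contains $\mathcal P'$. Select these answers whenever possible.

With probability at least $2/3-n/M$, the algorithm then returns a subset of $\mathcal P$ for the second problem. By (8), such an output is wrong. Hence $2/3-n/M\le1/3$. ∎

**Theorem 4.3.** *For every $\gamma\in(0,1)$ there is a constant $A$ with the following property. If $0\le\delta<\epsilon$ and (1) holds, then there is a linear problem with $q$ objectives, satisfying Assumption 3.1, such that*

$$n_P(\delta)\le N,\qquad n_D(\epsilon)\ge q^{(1-\gamma)E}.$$

*On this problem, every scalarization algorithm that is correct for accuracy $\epsilon$ has a run with at least $q^{(1-\gamma)E}$ queries.*

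*Proof.* All estimates below hold if $A$ is large enough in terms of $\gamma$. Note that (1) implies $\rho\le1/A$ and $N,q\ge A^A$. Put

$$\tau:=\rho^2,\qquad s:=\lceil\rho^{-4}\ln N\rceil,\qquad k:=\lfloor(1-\gamma/2)E\rfloor.$$

Then $\rho^{-2}\le k\le\tau s$ and $\beta\ge1-\epsilon$, and the first condition in (6) holds.

Let $m$ be the largest integer that satisfies (7), that is, $\beta(1/2-m/k)>\rho+3\rho^2$. Then $0<m<k/2$, and

$$\alpha:=\frac12-\frac mk\le\frac{\rho+3\rho^2}{1-\epsilon}+\frac1k\le(1+6\epsilon)\rho.$$

Consequently $2\alpha^2k/(1-4\alpha^2)\le(1-\gamma/4)\ln N$. By (3), the second condition in (6) follows from

$$N^{\gamma/4}\ge k(k+1)(k^2+k\ln s+1).$$

This inequality holds because its right-hand side is at most $s^5\le(2N^{4/A}\ln N)^5$.

Moreover, $2s^2/\tau\le(\rho^{-1}\ln N)^{10}\le q^{\gamma/2}$, and in particular $q\ge s$. Proposition 4.2 therefore applies, with

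$$M\ge q^{(1-\gamma/2)(k+1)}\ge q^{(1-\gamma/2)^2E}\ge3\,q^{(1-\gamma)E}.\qquad∎$$

A superpolynomial gap occurs even for coarse approximations.

**Corollary 4.4.** *Fix $0<\epsilon<1/2$. As $q\to\infty$, there are linear problems satisfying Assumption 3.1 whose upper images have at most $q$ vertices and for which $n_D(\epsilon)\ge q^{(1-o(1))\log_2q}$. The same lower bound holds for the number of queries.*

*Proof.* Take $\delta=0$, $m=0$, $N=q$, and a constant $\tau>0$ with $(1-\tau)/2-3\tau>\epsilon$. Put $s=\lceil\tau^{-2}\ln(2q)\rceil$ and $k=\lfloor\log_2q-4\log_2\log_2q\rfloor$. Then $k\le\tau s$ and $N/(k2^k)\ge(\log_2q)^3$, so (6) holds for large $q$. Apply Proposition 4.2. ∎

### 4.2 Explicitly Given Linear Problems

The bounds above do not apply to an algorithm that reads the constraint matrix. For such algorithms we prove a conditional bound, based on two published results.

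- By the sparsification lemma [14], the exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $n_0$ clauses cannot be decided deterministically in time $2^{o(n_0)}$.
- By Dinur's PCP theorem [11] and the occurrence reduction of [20], there are constants $\kappa>0$ and $B\in\mathbb N$, and a polynomial time transformation, with the following properties. A 3-CNF formula with $n_0$ clauses is mapped to one with $n\le n_0(\log n_0)^{O(1)}$ variables, each occurring between $1$ and $B$ times. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, every assignment violates at least a fraction $\kappa$ of the new clauses.

**Theorem 4.5.** *Assume ETH. There is an $\epsilon_0>0$ such that for no constant $0\le a<1$ does a deterministic algorithm compute a finite $\epsilon_0$-infimizer of every rational linear problem satisfying Assumption 3.1 in time*

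$$(LN)^{O(\log^a(LN))}.$$

*Here $L$ is the encoding length of the problem and $N$ is the number of vertices of its upper image.*

*Proof.* Let $\epsilon_0:=\kappa/(4B)$, and consider a transformed formula with $n$ variables. We may assume that $n$ is large. The formula has at least $n/3$ clauses. Divide the variables into $d:=\lceil\sqrt n\rceil$ blocks of size at most $d$. The objectives are indexed by the pairs $(l,\alpha)$, where $l$ is a block and $\alpha$ is an assignment to its variables. Thus $q\le d2^d$.

For each clause $F$, let $(x_{F,f})_{f\in F}$ be a probability vector on its literals. Define

$$y(x)_{(l,\alpha)}:=\frac1{Bd}\sum x_{F,f}\in[0,1].$$

The sum runs over the pairs $(F,f)$ for which the variable of $f$ lies in block $l$ and $f$ is false under $\alpha$. Let $Q$ be the set of all vectors $y(x)$.

Put $k:=\lfloor\kappa n/(3Bd)\rfloor$. Then $k/d>\epsilon_0$ for large $n$. Let $R$ be the set of vectors with $y_{(l,\alpha)}=t_l$, where $t\in[0,1]^d$ and $\sum_lt_l=k$. This polytope has at most $2^d$ vertices. For $y\in[0,1]^q$,

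$$y\in R+C\iff\sum_{l=1}^d\min_\alpha y_{(l,\alpha)}\ge k. \tag{9}$$

Consider the linear problem with objectives $y(x)_{(l,\alpha)}+t_l$ and constraints

$$0\le\mu\le1,\quad x\ge0,\quad\sum_{f\in F}x_{F,f}=\mu\ \text{ for all }F,\quad0\le t_l\le1-\mu,\quad\sum_lt_l=k(1-\mu).$$

Its image is $\operatorname{conv}(Q\cup R)\subseteq[0,1]^q$, and it can be written down in time $2^{O(d)}$.

Suppose that the formula is unsatisfiable, and let $y=y(x)\in Q$. The minimizers $\alpha$ in (9) together form an assignment, which violates at least $\kappa n/3$ clauses. Each violated clause contributes exactly $1/(Bd)$ to the sum in (9). Hence $Q\subseteq R+C$. It follows that $\mathcal P=R+C$ and $N\le2^d$.

Suppose instead that $(\alpha_1,\dots,\alpha_d)$ is a satisfying assignment. Let $w$ be uniform on the $d$ indices $(l,\alpha_l)$. Selecting a true literal in each clause shows that $h(w)=0$. On $R+C$ we have $w^Ty\ge k/d>\epsilon_0$. By Proposition 3.3 (a), the image of every $\epsilon_0$-infimizer contains a point outside $R+C$.

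Now run the supposed algorithm for the time it is allowed when $N=2^d$. The formula is unsatisfiable if and only if the algorithm stops within this time and the images of all returned points pass the test (9). This decides satisfiability in time $2^{O(d^{1+a})}+n_0^{O(1)}=2^{o(n_0)}$, contradicting ETH. ∎

## 5 An Algorithm for CVOPs with Many Objectives

### 5.1 Recursive Algorithm

The algorithm works with vectors $u$ of upper bounds on the objectives. To approximate the part of $\mathcal P$ below $u$, it determines for each $i$ a threshold $b_i$ such that points with $i$th coordinate sufficiently far below $b_i$ can be handled recursively. All remaining points lie, up to rounding, above $b=(b_1,\dots,b_q)^T$. If $b$ is close to $\mathcal P$, the single point $\Gamma(x^b)$ approximates all of them.

Fix $0<\eta<\epsilon\le1$ and let

$$\Lambda:=\{1-j\eta:j=0,\dots,\lfloor1/\eta\rfloor+1\},\qquad\ell:=\lceil\log_2(\lfloor1/\eta\rfloor+1)\rceil.$$

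The smallest element of $\Lambda$ is negative. Whenever the algorithm solves a problem (P$_2(v)$), it adds $x^v$ to $\bar{\mathcal X}$ and $w^v$ to $\bar{\mathcal W}$.

---

**Algorithm R.** Recursive approximation algorithm for (P) and (D)

1. Solve (P$_1(e^i)$) for $i=1,\dots,q$. Set $\bar{\mathcal W}\leftarrow\{e^1,\dots,e^q\}$ and $\bar{\mathcal X}\leftarrow\emptyset$.
2. Call Cover$(c,r)$ for $r=1,2,\dots$ until it returns *true*.
3. Return $\bar{\mathcal X}$ and $\bar{\mathcal W}$.

**Procedure** Cover$(u,r)$, for $u\in\Lambda^q$ and an integer $r\ge0$

- **C1.** If $r=0$, solve (P$_2(u)$). Return *true* if $z^u>0$, and *false* otherwise.
- **C2.** If Cover$(u,r-1)$ is true, return *true*.
- **C3.** For each $i$, find by bisection a value $b_i\in\Lambda$ with $0\le b_i\le u_i$ such that Cover$(u[i\to b_i],r-1)$ is false and Cover$(u[i\to b_i-\eta],r-1)$ is true.
- **C4.** Solve (P$_2(b)$). Return *true* if $z^b\le\epsilon-\eta$, and *false* otherwise.

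---

Step C3 is well defined. A vector with a negative entry is not in $\mathcal P$, so Cover is true for it by C1 and C2. Hence the map $t\mapsto$ Cover$(u[i\to t],r-1)$ is true at $\min\Lambda$. It is false at $u_i$, because C2 did not return. Bisection finds adjacent grid points as required with at most $\ell$ calls. No monotonicity in $t$ is needed.

The next proposition shows that a small solution of (P) limits the depth of the recursion.

**Proposition 5.1.** *Let $\delta\ge0$, $\sigma:=\epsilon-\delta-\eta>0$ and $n_P(\delta)\le N$. If $r\ge1$ and* Cover$(c,r)$ *is false, then $2r\sigma^2<\ln N$.*

*Proof.* Let $y^1,\dots,y^N$ be the images of the elements of a $\delta$-infimizer, with repetitions if necessary. We construct vectors $c=u^0\ge u^1\ge\dots\ge u^r$ of the form $u^t=u^{t-1}[i_t\to\beta_t]$ such that Cover$(u^t,r-t)$ is false for every $t$.

Given $i_1,\dots,i_t$, put

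$$\omega^t_j:=\exp\Big(-4\sigma\sum_{l=1}^ty^j_{i_l}\Big),\qquad Z_t:=\sum_{j=1}^N\omega^t_j,\qquad p^t:=\frac1{Z_t}\sum_{j=1}^N\omega^t_jy^j.$$

Then $Z_0=N$, and $p^t\in\mathcal P$ by convexity.

Let $t<r$. Since Cover$(u^t,r-t)$ is false, it reaches C4 with a vector $b\le u^t$ such that $b+(\epsilon-\eta)c\notin\mathcal P$. As $p^t+C\subseteq\mathcal P$, there is an index $i$ with

$$p^t_i>b_i+\epsilon-\eta=b_i+\delta+\sigma.$$

Set $i_{t+1}:=i$ and $\beta_{t+1}:=b_i$. By C3, Cover$(u^{t+1},r-t-1)$ is false. Hoeffding's lemma (2), applied to the distribution $\omega^t/Z_t$, gives

$$\frac{Z_{t+1}}{Z_t}\le\exp(-4\sigma p^t_i+2\sigma^2)<\exp\big(-4\sigma(\beta_{t+1}+\delta)-2\sigma^2\big).$$

With $G:=\sum_{t=1}^r(\beta_t+\delta)$, we obtain

$$Z_r<N\exp(-4\sigma G-2r\sigma^2). \tag{10}$$

Since Cover$(u^r,0)$ is false, we have $u^r\in\mathcal P$. So some convex combination of $y^1,\dots,y^N$ lies below $u^r+\delta c$. Also $u^r_{i_t}\le\beta_t$ for all $t$. Summing over $t$, we find a $j$ with $\sum_{t=1}^ry^j_{i_t}\le G$. Thus $Z_r\ge e^{-4\sigma G}$, and (10) gives the assertion. ∎

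**Theorem 5.2.** *Under Assumption 3.1, Algorithm R terminates. It returns a finite weak $\epsilon$-solution $\bar{\mathcal X}$ of (P) and a finite $\epsilon$-solution $\bar{\mathcal W}$ of (D), and*

$$\mathcal O(\bar{\mathcal W})+\epsilon c\subseteq\Gamma(\bar{\mathcal X})+C. \tag{11}$$

*If $0\le\delta<\epsilon-\eta$ and $n_P(\delta)\le N$, the number of scalar problems is at most*

$$q+2(q\ell+2)^{\bar r},\qquad\text{where }\ \bar r:=\max\Big\{1,\Big\lceil\frac{\ln N}{2(\epsilon-\delta-\eta)^2}\Big\rceil\Big\}. \tag{12}$$

*The number of further arithmetic operations is at most $O(q)$ times this bound.*

*Proof.* By compactness, $n_P(\delta)$ is finite for every $\delta>0$. Proposition 5.1 therefore shows that the algorithm terminates, and that it does so with some $r\le\bar r$.

A call of Cover makes at most $q\ell+1$ direct recursive calls and solves at most one scalar problem itself. By induction, Cover$(c,r)$ causes at most $(q\ell+2)^r$ calls in total. Summing over $r\le\bar r$ and adding the $q$ initial problems gives (12). If each bisection step is charged to the call it makes, the remaining work is $O(q)$ per call.

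To prove (11), fix $y\in\mathcal O(\bar{\mathcal W})$, where $\bar{\mathcal W}$ is the final set. The initialization gives $y\ge0$. We show the following by induction on $r$: if a call Cover$(u,r)$ made by the algorithm returns *true* and $y\wedge c\le u$, then $y+\epsilon c\in\Gamma(\bar{\mathcal X})+C$.

Let $r=0$, so that $z^u>0$. If $w^u_i>0$, then (5) gives $u_i=\Gamma_i(x^u)-z^u<1$, and hence $y_i\le u_i$. By (4),

$$(w^u)^Ty\le(w^u)^Tu<h(w^u).$$

This contradicts $w^u\in\bar{\mathcal W}$, so the case $r=0$ cannot occur.

Let $r\ge1$. If the call returns in C2, the induction hypothesis applies. Otherwise, suppose first that $y_i\le b_i-\eta$ for some $i$. Then $b_i-\eta\ge0$, so the bisection has called Cover$(u[i\to b_i-\eta],r-1)$ and obtained *true*. The induction hypothesis applies to that call. In the remaining case $y\ge b-\eta c$, and

$$y+\epsilon c\ge b+(\epsilon-\eta)c\ge b+z^bc\ge\Gamma(x^b).$$

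This completes the induction, and the case $u=c$ gives (11).

Since $\mathcal P\subseteq\mathcal O(\bar{\mathcal W})$, inclusion (11) shows that $\bar{\mathcal X}$ is an $\epsilon$-infimizer. It consists of weak minimizers. Since $\Gamma(\bar{\mathcal X})+C\subseteq\mathcal P$, Proposition 3.3 (b) shows that $\bar{\mathcal W}$ is an $\epsilon$-solution of (D). ∎

**Corollary 5.3.** *For every $\gamma\in(0,1)$ there is a constant $A$ with the following property. If Assumption 3.1 and (1) hold, $0\le\delta<\epsilon$ and $n_P(\delta)\le N$, then Algorithm R with $\eta=\epsilon/q$ solves at most $q^{(1+\gamma)E}$ scalar problems. In particular, $n_D(\epsilon)\le q^{(1+\gamma)E}$.*

*Proof.* For large $A$, (1) gives $\eta\le1/q\le\rho^2$ and $1/\eta\le q^2$. Hence $\bar r\le1+E/(1-\rho)^2$ and $\ell\le2\log_2q+2$. As $A\to\infty$, we have $\rho\to0$ and $q,E\to\infty$, uniformly in the range (1). The assertion now follows from (12). ∎

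### 5.2 Remarks

1\. For a rational linear problem and fixed rational $\epsilon$, take $\eta=\epsilon/2$ and $\delta=0$. Every scalar problem is then a linear program of polynomial size. If the upper image has $N\ge2$ vertices, the running time is $L^{O(1)}q^{O(\log N)}$. So the time bound in Theorem 4.5 is attained for $a=1$.

2\. Theorem 5.2 extends to the solid pointed polyhedral ordering cones of [18], with any interior direction $c$. Let the columns $z^1,\dots,z^J$ of $Z$ generate the dual cone, with $c^Tz^j=1$. Suppose that each function $(z^j)^T\Gamma$ takes values in a known interval of length $R$.

The cone order is given by $Z^Ty\le Z^Ty'$. We can therefore apply Algorithm R to $Z^T\Gamma$, shifted and divided by $R$, and replace each returned weight $w$ by $Zw$. Inclusion (11) carries over. In (12), $q$ becomes $J$, and the tolerances are divided by $R$. A dependence on $J$ is unavoidable, since a finite $\epsilon$-solution of (D) contains every normalized extreme direction of the dual cone.

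3\. The set $\bar{\mathcal X}$ can be reduced to nearly $N$ elements at some cost in accuracy. Let $\Delta_k$ be the set of the at most $q^k$ averages of $k$ unit vectors, and compute $h$ on $\Delta_k$. Say that $x\in\bar{\mathcal X}$ covers $w\in\Delta_k$ if $w^T\Gamma(x)\le h(w)+\epsilon+\delta$. Applying (11) to the images of a smallest $\delta$-solution shows that $N$ elements cover $\Delta_k$. The greedy set cover algorithm thus finds a cover $\mathcal X'$ with $n\le N(1+k\ln q)$ elements.

For $w\in\Delta$, let $\hat w$ be the average of $k$ independent random unit vectors with mean $w$, as in [3, 16]. Hoeffding's lemma and the concavity of $h$ give

$$\min_{x\in\mathcal X'}w^T\Gamma(x)-\sqrt{\frac{\ln n}{2k}}\le\mathbb E\min_{x\in\mathcal X'}\hat w^T\Gamma(x)\le\mathbb E\,h(\hat w)+\epsilon+\delta\le h(w)+\epsilon+\delta.$$

So $\mathcal X'$ is a finite weak solution with accuracy $\epsilon+\delta+\sqrt{\ln n/(2k)}$.

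4\. The bounds are shown to match only in the range (1). For fixed $q$ and $\epsilon\to0$, the bound (12) is much weaker than the known bounds that are polynomial in $1/\epsilon$. We also do not know whether the factor $\rho^{-2}$ in the exponent is necessary for the running time on explicitly given linear problems.

## 6 Examples

The first two examples compare Algorithm R with the algorithms of [18]. They apply to every order of the vertices and every choice of optimal solutions, with or without the optional break. Both use the fact that, before stopping, these algorithms solve a scalar problem for each vertex of their last outer approximation. The third example shows that the roles of (P) and (D) in Corollary 5.3 cannot be exchanged.

**Example 6.1** (primal algorithm). Let $q=2n$ and $0<\delta<\epsilon\le1/3$. Choose numbers $\xi_{ij}\in(1-\delta,1)$, $1\le i,j\le n$, that are linearly independent over $\mathbb Q$ and satisfy

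$$\xi_{ij}+\xi_{i'j'}>\xi_{ij'}+\xi_{i'j}\qquad(i<i',\ j<j'). \tag{13}$$

A small generic perturbation of $1-\delta+\delta ij/(n^2+1)$ has these properties. Minimize the identity over the points $(y,y')\in[0,1]^n\times[0,1]^n$ with $y_i+y'_j\ge\xi_{ij}$ for all $i,j$. Then

$$\mathcal P=\{(y,y')\ge0:y_i+y'_j\ge\xi_{ij}\text{ for all }i,j\}.$$

On $\mathcal P$ we have $\min_iy_i+\min_jy'_j\ge1-\delta$. So the two points $(1,\dots,1,0,\dots,0)$ and $(0,\dots,0,1,\dots,1)$ form a $\delta$-infimizer.

The primal algorithm [18, Algorithm 1] starts with $\mathbb R^q_+$. Suppose that all cuts so far are among the inequalities $y_i+y'_j\ge\xi_{ij}$. The coordinates of a current vertex $(v,v')$ are then rational combinations of those $\xi_{ij}$ that have been used. If the vertex is cut off, the optimal value of its scalar problem is $\max_{i,j}(\xi_{ij}-v_i-v'_j)/2>0$. Only unused pairs can attain this maximum, and by linear independence only one does. The boundary point found thus lies on exactly one facet of $\mathcal P$, and the next cut is again one of these inequalities.

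If the inequality $(i,j)$ is missing, the outer approximation contains the point with $y_i=y'_j=0$ and all other coordinates equal to $1$. Its distance from $\mathcal P$ in direction $c$ is $\xi_{ij}/2>\epsilon$. Hence the last outer approximation is $\mathcal P$ itself.

The vertices can be counted as for dual transportation polyhedra [5]. Take a monotone lattice path from $(1,1)$ to $(n,n)$. The $2n-1$ equations $y_i+y'_j=\xi_{ij}$ along the path define a line with direction $(1,\dots,1,-1,\dots,-1)$. On this line the slacks $s_{ij}:=y_i+y'_j-\xi_{ij}$ are constant.

The slacks are positive off the path. Indeed, let $(i,j_0)$ be the last cell of the path in row $i<n$, so that $(i+1,j_0)$ is also on the path. For $j>j_0$, (13) gives $s_{ij}>s_{i+1,j}$, and downward induction on $i$ gives $s_{ij}>0$. The other side of the path is symmetric.

The point of the line with $\min_iy_i=0$ therefore has $y'>0$ and is a vertex of $\mathcal P$. Different paths give different vertices. So the primal algorithm solves at least

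$$\binom{q-2}{q/2-1}=\Theta(2^q/\sqrt q)$$

scalar problems. For $\epsilon=1/3$ and $\delta=\eta=1/100$, we have $\bar r=4$ in (12), and Algorithm R solves $O(q^4)$.

**Example 6.2** (dual algorithm). Let $q=2n$ and $0<\epsilon\le1/2$, and let $\xi_1,\dots,\xi_n\in(1/2,1]$ be distinct. On $\mathcal X=\{x\in\mathbb R^n_+:\sum_ix_i\le1\}$, define

$$\Gamma_{2i-1}(x)=\Gamma_{2i}(x)=1-\xi_ix_i.$$

Then $n_P(0)\le n$. For nonempty $I\subseteq\{1,\dots,n\}$, let $\mathcal P_I:=\operatorname{conv}\{\Gamma(e^i):i\in I\}+C$. This set is described by $y_{2i-1},y_{2i}\ge1$ for $i\notin I$, together with

$$\sum_{i\in I'}\frac{1-y_{j(i)}}{\xi_i}\le1\qquad\big(\emptyset\ne I'\subseteq I,\ j(i)\in\{2i-1,2i\}\big). \tag{14}$$

The inequalities (14) are valid for $\mathcal P$. Each of them defines a facet of $\mathcal P_I$. To violate only that inequality, make each of its summands slightly larger than $1/|I'|$ and set all other coordinates to $2$.

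The dual algorithm [18, Algorithm 2] starts with the uniform weight, whose unique minimizer is a unit vector. Suppose that its cuts so far come from the points $e^i$, $i\in I$. By geometric duality, the vertices of its outer approximation of $\mathcal D$ correspond to the facets of $\mathcal P_I$. At a facet (14) the error is zero. At a facet $y_{2i-1}\ge1$ or $y_{2i}\ge1$ with $i\notin I$, the error is $\xi_i>\epsilon$ and the unique minimizer is $e^i$.

The algorithm therefore ends with $I=\{1,\dots,n\}$ and solves at least $3^{q/2}-1$ scalar problems. For fixed $\epsilon$ and $\eta=\epsilon/2$, Algorithm R solves $q^{O(\log q)}$.

**Example 6.3** (small dual solution). Let $q=2n$, and minimize the identity over

$$\{y\in[0,1]^q:y_{2i-1}+y_{2i}\ge1,\ i=1,\dots,n\}.$$

The upper image is described by $3q/2$ inequalities, so $n_D(0)\le3q/2$.

Choose one index from each pair independently and uniformly, and let $w$ be uniform on the chosen indices. Then $h(w)=0$. For a fixed feasible $y$, the value $w^Ty$ is an average of $n$ independent variables and has mean at least $1/2$. By (2), for $\epsilon<1/2$ it is at most $\epsilon$ with probability at most $e^{-q(1/2-\epsilon)^2}$. Proposition 3.3 (a) gives

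$$n_P(\epsilon)\ge e^{q(1/2-\epsilon)^2}.$$

Thus, under Assumption 3.1 and with a fixed loss of accuracy, a primal solution of polynomial size guarantees a dual solution of quasi-polynomial size. An exact dual solution of linear size, however, can coexist with primal $\epsilon$-solutions that are all exponentially large.
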